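# Combining observational data sources without validation data: a complete criterion for generalized additive propensity scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for combining observational data sources usually rely on validation data, which record the treatment, the outcome and all confounders together. We determine when such data are needed. We assume that the sources sample one population, that ignorability and overlap hold given all confounders, and that the propensity score follows a generalized additive model whose terms have enough exponential moments. The dependence among the confounders and the outcome regression are not modeled. For every known, continuous and strictly increasing link and every collection of sources, we give a necessary and sufficient condition for identifying a constant causal effect. Without validation data, the link must be a ratio of real exponential polynomials, and the confounders must admit a partition that matches its exponents. When the condition holds, a weighted average effect is identified even if effects vary. When it fails, a zero effect and a constant positive effect can generate the same data. The probit and complementary log-log links therefore always require validation data. For the logit link, four sources that each omit a different single confounder suffice. Three sources that each omit a confounder suffice for no link, and up to affine changes the logit is the only link for which four do.

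*Keywords:* Data fusion; Exponential polynomial; Identification; Missing confounder; Propensity score.

## 1 Introduction

Observational databases on the same treatment seldom record the same confounders. One may lack smoking, another body mass index, and a third laboratory results. Each then gives a biased estimate, and pooling the estimates does not remove the bias.

Yang and Ding (2020) combine such sources with *validation data*, in which all variables are recorded. Their estimator, including the version for many sources in their Section 4.3, owes its consistency to the validation data. The other sources reduce its variance. Methods that ask less of the data assume more about the population. Propensity score calibration does not need the outcome to be recorded with all confounders, but it needs a surrogacy condition (Stürmer et al., 2005). Imputation across studies or questionnaires needs a model for the confounders (Raghunathan and Grizzle, 1995; Resche-Rigon et al., 2013). Kundu et al. (2019) use an outcome model and a reference sample with all covariates, and Lee and Bareinboim (2020) use a causal graph.

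One exception is classical. Least squares involves only second moments, so a linear regression can be recovered when every pair of covariates is recorded somewhere (Glasser, 1964). Work on learning from few attributes contrasts the squared loss with other losses in this respect (Cesa-Bianchi et al., 2011; Bullins et al., 2016). The closest recent work is Ray Choudhury et al. (2026), on assumption-lean logistic regression with missing covariates. To our knowledge, it is not known which combinations of a model and a collection of sources allow confounding to be removed.

In this article, we answer this question for generalized additive propensity scores, with any continuous and strictly increasing link and any collection of sources. Some sources may lack the outcome. Under an exponential moment condition, Theorem 1 gives a necessary and sufficient condition for identifying a constant effect. Sufficiency comes with an explicit estimating function. Necessity shows that when no function of this form is available, no other method can succeed throughout the model. We do not assume that the link is smooth: identification without validation data forces it to be a ratio of exponential polynomials.

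The criterion separates links that are usually treated as interchangeable. Under the probit link, nothing replaces validation data. Under the logit link, two sources that together cover all confounders remove the need for surrogacy in the setting of propensity score calibration. Four suitable sources suffice even if no unit has all of its confounders recorded. Any collection of sources that works for some link also works for the logit.

We also give a root-$n$ estimator for parametric additive terms, find the smallest number of sources for each link, and extend the criterion to outcome regressions and to models with interactions.

We write $[p]=\{1,\dots,p\}$, $U_S=(U_j)_{j\in S}$, $T^c=[p]\setminus T$, $\operatorname{expit}(z)=e^z/(1+e^z)$ and $\partial=d/dz$. All proofs are in the supplementary materials.

## 2 Basic setup

### 2.1 Notation: causal effects and data sources

Let $A\in\{0,1\}$ be the treatment, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(A)$, with $E(Y^2)<\infty$. Every source records the covariates $X$. The remaining confounders are $U=(U_1,\dots,U_p)$, where each $U_j$ is a real variable or a block of real variables. Define

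$$
e(X,U)=P(A=1\mid X,U),\qquad \mu_a(X,U)=E(Y\mid A=a,X,U),
$$

and $\tau(X,U)=E\{Y(1)-Y(0)\mid X,U\}$. For a weight $w(X,U)\ge0$ with $0<E(w)<\infty$, the weighted average effect (Li et al., 2018) is

$$
\tau_w=E\{w\,\tau(X,U)\}/E(w).
$$

If $\tau(X,U)$ is constant, every $\tau_w$ equals that constant.

There are $L$ sources. Source $k$ records $(A,X,U_{S_k})$ for some $S_k\subset[p]$, and it may also record $Y$. The *pattern* $\mathcal S$ is the collection of all $S_k$. The pattern $\mathcal S_Y$ consists of those $S_k$ whose source records $Y$, and we assume that it is nonempty. A set of confounders is *recorded* in a pattern if it is contained in one of its members, and *unrecorded* otherwise. Validation data exist when $[p]\in\mathcal S_Y$.

**Assumption 1.** The sources are independent IID samples from the corresponding marginals of one law of $(A,X,U,Y)$.

**Example 1.** With main and validation data, $\mathcal S=\mathcal S_Y=\{\emptyset,[p]\}$.

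**Example 2.** In propensity score calibration, $\mathcal S=\{\emptyset,[p]\}$ and $\mathcal S_Y=\{\emptyset\}$.

**Example 3.** Four sources record the outcome, and source $k$ records all confounders except $U_k$, for $k=1,\dots,4$.

### 2.2 Model assumptions and identification

**Assumption 2 (Ignorability and overlap).** For $a=0,1$, $Y(a)$ is independent of $A$ given $(X,U)$. Almost surely, $e(X,U)$ lies in a compact subset of $(0,1)$.

Under Assumption 2, $\tau(X,U)=\mu_1-\mu_0$. Fix a continuous and strictly increasing function $F:\mathbb R\to(0,1)$, which we call the link, and a number $K>0$.

**Assumption 3 (Propensity score model).** For some Borel functions $f_1,\dots,f_p$,

$$
e(X,U)=F(s),\qquad s=\sum_{j=1}^p f_j(X,U_j),
$$

and

$$
E\exp\Big(K\sum_{j=1}^p|f_j|\Big)<\infty. \tag{1}
$$

Let $\mathcal M_K$ be the set of laws satisfying Assumptions 2 and 3. Bounded or sub-Gaussian terms satisfy (1) for every $K$. Two laws are *equivalent* if they give every source the same distribution. A parameter is identified in a model if it agrees on all equivalent laws in that model.

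## 3 Methodology and main results

### 3.1 A motivating case

Consider the logit link. Choose $T\subset[p]$, and write $s_T=\sum_{j\in T}f_j$. Then

$$
\psi=\{A-F(s)\}(1+e^s)e^{-s_T}=Ae^{-s_T}-(1-A)e^{s_{T^c}}. \tag{2}
$$

This function has mean zero given *all* confounders. Yet its first term involves only $U_T$, and its second only $U_{T^c}$, so the two terms can be averaged in different sources.

In Example 3, take $T=\{1,2\}$. Each term remains computable in some source after multiplication by a function of any one $U_j$. This gives estimating equations for the propensity score, after which $E(Y\psi)/E(A\psi)$ is a weighted average effect.

Estimating an effect from weighted treatment residuals is due to Robins et al. (1992). Reweighting a logistic score into exponentials is a known device for covariate measurement error (Huang and Wang, 2001).

### 3.2 A general construction

A *representation* of $F$ of *type* $(r_1,\dots,r_q)$ is a pair of functions

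$$
N(z)=\sum_{c=1}^qN_c(z)e^{\lambda_cz},\qquad D(z)=\sum_{c=1}^qD_c(z)e^{\lambda_cz}
$$

such that $N=FD$ on $\mathbb R$, $D\ge0$ and $D\not\equiv0$. Here the $\lambda_c$ are distinct real numbers, the $r_c$ are positive integers, and $N_c,D_c$ are real polynomials of degree less than $r_c$. The logit link has the representation $N=e^z$, $D=1+e^z$, of type $(1,1)$.

**Definition 1.** Let $d\in\{0,1\}$. A pattern is *adequate for $F$ with margin $d$* if it contains $[p]$, or if $F$ has a representation of some type $(r_1,\dots,r_q)$ and $[p]$ has a partition $G_1,\dots,G_q$ such that

$$
|R\cap G_c|\ge r_c+d\quad\text{for every unrecorded set }R\text{ and every }c. \tag{3}
$$

Given a representation and a partition, write $s_c=\sum_{j\in G_c}f_j$, and define

$$
\psi_s=\{AD(s)-N(s)\}\exp\Big(-\sum_c\lambda_cs_c\Big)
=\sum_c\{AD_c(s)-N_c(s)\}\exp\Big\{\sum_{c'\ne c}(\lambda_c-\lambda_{c'})s_{c'}\Big\}. \tag{4}
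$$

The $c$th exponential on the right involves no confounder in $G_c$. Expand the polynomial in front of it into monomials in $f_1,\dots,f_p$. Each resulting summand involves at most $r_c-1$ confounders in $G_c$. With margin $0$, every summand can therefore be computed in some source. With margin $1$, this remains true after multiplication by any function of $(X,U_j)$.

Since $N=FD$, we have $E(\psi_s\mid X,U)=0$ and

$$
E(A\psi_s\mid X,U)=w,\qquad E(Y\psi_s\mid X,U)=w\,\tau(X,U), \tag{5}
$$

where

$$
w=F(s)\{1-F(s)\}D(s)\exp\Big(-\sum_c\lambda_cs_c\Big). \tag{6}
$$

### 3.3 A necessary and sufficient condition

The main result states that this construction covers every case in which validation data can be avoided.

**Theorem 1.** Let $F:\mathbb R\to(0,1)$ be continuous and strictly increasing.

(i) Suppose that $\mathcal S$ is adequate with margin $1$ and $\mathcal S_Y$ is adequate with margin $0$. Let $K$ be sufficiently large and $P\in\mathcal M_K$. There is a weight $w\ge0$ such that every $Q\in\mathcal M_K$ equivalent to $P$ satisfies
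$$0<E_Q(w)<\infty,\qquad \tau_w(Q)=\tau_w(P).$$
Moreover, the two propensity scores agree almost surely under both laws.

(ii) Suppose that either condition fails. For every $K>0$, there are equivalent laws $P,Q\in\mathcal M_K$ with a binary outcome such that $\tau(X,U)$ is a positive constant under $P$ and is zero under $Q$.

Thus, for all sufficiently large $K$, a constant effect is identified if and only if both conditions hold. In case (ii), any test of no effect rejects with the same probability under $P$ and $Q$, whatever the sample sizes.

**Remark 1.** In (i), it suffices that $K>2\max_{c,c'}|\lambda_c-\lambda_{c'}|$ for the representations used. If $\mathcal S_Y$ is adequate through a representation with $D>0$, we can take the strictly positive weight (6).

**Remark 2.** The laws in (ii) have linear indices. If $\mathcal S_Y$ fails its condition, each $U_j$ can be a scalar, and $P$ and $Q$ can share the whole law of $(A,X,U)$. If $\mathcal S$ fails its condition, each $U_j$ can be two-dimensional. Theorem 1 therefore also holds for generalized linear models with an intercept in which every block has dimension at least two.

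The proof of (ii) has two steps. First, if no counterexample exists, a separation argument produces a nonnegative solution of a system of difference equations in the additive terms. Second, this system is invariant under moving a constant from one term to another. A fixed point argument then yields a solution that is exponential in those directions, and its exponents determine both the representation and the partition. The second step follows the principle that positive solutions of translation-invariant equations are built from exponentials (Choquet and Deny, 1960).

### 3.4 Commonly used links

**Corollary 1 (Logit).** For the logit link, a pattern is adequate

- with margin $0$ if and only if, for some $T$, both $T$ and $T^c$ are recorded;
- with margin $1$ if and only if, for some $T$, both $T\cup\{j\}$ and $T^c\cup\{j\}$ are recorded for every $j$.

A pattern that is adequate for any link in Theorem 1 is adequate for the logit link with the same margin.

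Example 2 therefore fails for every link. Under the logit link, it succeeds if the main data are replaced by two outcome sources that together cover all confounders.

**Corollary 2 (Probit, complementary log-log and Cauchy).** For each of these links and every $K$, a constant effect is identified if and only if validation data exist. This remains true with scalar confounders, a linear index and a known law of $(A,X,U)$.

### 3.5 Estimation

Suppose that every source records $Y$, and that (3) holds with $d=1$. Let $f_j=\theta_j^{\mathrm T}Z_j$, where $Z_j$ is a known bounded vector function of $(X,U_j)$. Stack these vectors as $Z$ and $\theta$, and write $\psi_\theta$ for (4). Assigning each summand to a source that records it gives

$$
\begin{pmatrix}Z\psi_\theta\\ (Y-\tau A)\psi_\theta\end{pmatrix}=\sum_{k=1}^L\phi_k(\theta,\tau).
$$

Let $\hat\Phi(\theta,\tau)$ be the sum over $k$ of the average of $\phi_k$ in source $k$. Let $\hat\theta$ minimize the norm of the first block of $\hat\Phi$ over a compact set $\Theta$. Let $\hat\tau$ set the last component of $\hat\Phi(\hat\theta,\tau)$ to zero.

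**Theorem 2.** Suppose that Assumptions 1–3 hold, $D>0$, $F'>0$, $E(ZZ^{\mathrm T})$ is nonsingular, and the true value $\theta^*$ is interior to $\Theta$. Let the sample sizes satisfy $n_k/n\to\rho_k>0$, where $n=\sum_kn_k$. With $w$ in (6),

$$
n^{1/2}(\hat\tau-\tau_w)\to\mathcal N(0,v),\qquad v=\sum_{k=1}^L\rho_k^{-1}\operatorname{var}\{b^{\mathrm T}\phi_k(\theta^*,\tau_w)\},
$$

in distribution. Here $b^{\mathrm T}$ is the last row of the inverse Jacobian of $\sum_kE(\phi_k)$ at $(\theta^*,\tau_w)$. The sample analog of $v$ is consistent.

**Remark 3.** If two sources record the same summand, the difference of its two averages estimates zero. Such differences can serve as control variates, as in Yang and Ding (2020).

## 4 Extensions

### 4.1 Other estimands

The weight in Theorem 1 cannot be removed, whichever link is used.

**Proposition 1.** Without validation data, neither $E\{Y(1)-Y(0)\}$ nor $E\{Y(1)-Y(0)\mid A=1\}$ is identified in $\mathcal M_K$, for any $K$ and any link in Theorem 1.

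Many studies instead report a coefficient of an outcome regression, such as a fully adjusted log odds ratio (Lin and Chen, 2014). The same criterion applies to it.

**Theorem 3.** Let every source record $Y$, and let $F:\mathbb R\to\mathbb R$ be continuous and strictly increasing. Replace the propensity score model by

$$
E(Y\mid A,X,U)=F\Big\{\gamma A+\sum_jf_j(X,U_j)\Big\},
$$

and keep (1) and Assumptions 1 and 2. If $\mathcal S$ is adequate for $F$ with margin $1$, then $\gamma$ is identified for all sufficiently large $K$. Otherwise, for every $K$, there are equivalent laws with $\gamma>0$ and $\gamma=0$. Their outcome can be binary if $F$ takes values in $(0,1)$.

The identity link has type $(2)$, and the criterion becomes the classical requirement that all pairs be recorded. For the log link, $F(z)=e^z$, it is the same as for the logit.

### 4.2 Design issue: the smallest number of sources

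Let $L(F)$ be the minimum of $\sum_c(r_c+1)$ over all representations of $F$, with $L(F)=\infty$ if there is none.

**Corollary 3.** In the setting of Theorem 1, suppose that no source records all confounders.

(i) Identification of a constant effect requires at least $L(F)$ sources, one of which records at least $\lceil p/2\rceil+1$ confounders.

(ii) If $p\ge L(F)$ and $K$ is sufficiently large, then $L(F)$ outcome sources, each omitting a different single confounder, suffice.

(iii) We have $L(F)\ge4$, with equality if and only if $F(z)=a_0+a_1\operatorname{expit}(b_0+b_1z)$ for some constants.

Other links can have finite $L(F)$. For example, $\{\operatorname{expit}(z)+\operatorname{expit}(z+1)\}/2$ has type $(1,1,1)$, so six sources suffice.

### 4.3 Interactions

Let $\mathcal I$ be a family of nonempty sets with union $[p]$. Replace the index in Assumption 3 by $s=\sum_{I\in\mathcal I}f_I(X,U_I)$, and the sum in (1) by $\sum_I|f_I|$.

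**Theorem 4.** Theorem 1 holds for this model if, in the definition of adequacy, $[p]$ is replaced by $\mathcal I$ and each $S_k$ by $\{I\in\mathcal I:I\subset S_k\}$.

## 5 Discussion

Whether validation data are needed depends on the link as well as on the sources. Condition (3) involves neither the data nor the dependence among the confounders, so it can be checked when a study is planned.

Assumption 1 can be relaxed. Suppose that each source selects units with a known positive probability that depends only on the variables it records. Its distribution and the population marginal then determine each other, and all identification results are unchanged.

Our negative results have three limits. They concern identification throughout the model, so an inadequate pattern may still identify the effect at particular laws. They do not quantify the unidentified effect, which may be small. Finally, the laws in Theorem 1(ii) have a bounded index, but their additive terms may be unbounded, with geometric tails. If every term is required to be bounded, our condition remains sufficient, but we do not claim that it is necessary.

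---

# Supplementary materials

We use two elementary facts throughout.

First, a function of the variables of one source has the same distribution under equivalent laws. A finite sum of such functions, each integrable under one of the laws, therefore has the same mean under both.

Second, a nonzero solution of $\prod_{i=1}^r(\partial-\xi_i)y=0$ with real $\xi_i$ has at most $r-1$ real zeros, counted with multiplicity. This follows by induction, applying Rolle's theorem to $e^{-\xi_rz}y(z)$. We call it the *zero bound*.

## S1 Proof of Theorem 1(i)

**Lemma S1.** Let $F:\mathbb R\to\mathbb R$ be strictly increasing. Suppose that $\mathcal S$ satisfies (3) with $d=1$, and that $K>2\max|\lambda_c-\lambda_{c'}|$. Let $A$ be any square-integrable variable recorded in every source. Let $P,Q$ be equivalent laws with

$$
E_P(A\mid X,U)=F(s),\qquad E_Q(A\mid X,U)=F(t),
$$

where $s=\sum_jf_j(X,U_j)$ and $t=\sum_jg_j(X,U_j)$ satisfy (1) under $P$ and $Q$, respectively. Then $s=t$ almost surely under both laws.

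*Proof.* Put $r=\sum_cr_c$. By (3), every set of at most $r$ confounders is recorded. In particular, all $f_j$ and $g_j$ have moments of every order under both laws. Polynomials in $(s,t)$ of degree at most $r$, and their products with $A$, have equal means under $P$ and $Q$.

Expand $(s-t)\psi_t$ using (4). A summand from the $c$th term involves at most $r_c$ members of $G_c$, so its confounders form a recorded set. It is $Q$-integrable by Hölder's inequality and the choice of $K$. Therefore,

$$
0=E_Q\{(s-t)\psi_t\}=E_P\{(s-t)\psi_t\}
=E_P\Big[(s-t)\{F(s)-F(t)\}D(t)e^{-\sum_c\lambda_ct_c}\Big].
$$

The last integrand is nonnegative. Let $\mathcal Z$ be the set of real zeros of $D$. Under $P$, almost surely $s=t$ or $t\in\mathcal Z$. By symmetry, under $Q$, almost surely $s=t$ or $s\in\mathcal Z$. This proves the lemma if $\mathcal Z$ is empty.

Otherwise, each zero has multiplicity at least two because $D\ge0$. The zero bound gives $2|\mathcal Z|\le r-1$. Put $B(z)=\prod_{\zeta\in\mathcal Z}(z-\zeta)^2$. The variable $B(s)-B(t)$ is nonnegative under $P$, is nonpositive under $Q$, and has the same mean under both. Hence it vanishes almost surely under both. Under either law, $s\ne t$ thus implies $s,t\in\mathcal Z$.

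Let $\pi$ be the polynomial of degree less than $|\mathcal Z|$ that interpolates $F$ on $\mathcal Z$. Then

$$
0=E_Q[(s-t)\{A-\pi(t)\}]=E_P[(s-t)\{A-\pi(t)\}]=E_P[(s-t)\{F(s)-F(t)\}].
$$

So $s=t$ almost surely under $P$, and by symmetry under $Q$. ∎

Now let $P,Q\in\mathcal M_K$ be equivalent, with indices $s$ and $t$. If $[p]\in\mathcal S$, the laws of $(A,X,U)$ agree. Otherwise Lemma S1 applies. In both cases, $F(s)$ is the propensity score under both laws.

If $[p]\in\mathcal S_Y$, take $w=1$. Otherwise, form $\psi_s$ and $w$ from the terms of $P$ and the representation and partition for $\mathcal S_Y$. Every summand of $Y\psi_s$ and $A\psi_s$ is $P$-integrable and can be computed in an outcome source. The identities (5) hold under both laws. Hence $E(w)$ and $E\{w\,\tau(X,U)\}$ are finite and agree under $P$ and $Q$. This proves the claim if $E_P(w)>0$.

If $E_P(w)=0$, then $D(s)=0$ almost surely under both laws. Let $\pi$ be the polynomial of least degree that interpolates $F$ on the zeros of $D$. By the zero bound, its degree is less than $\sum_cr_c$. Every set of fewer than $\sum_cr_c$ confounders is recorded in $\mathcal S_Y$. The preceding argument therefore applies with $A-\pi(s)$ in place of $\psi_s$, and gives the weight $F(s)\{1-F(s)\}>0$. ∎

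## S2 A lemma of the alternative

For $x\in\mathbb Z^p$, write $\bar x=\sum_jx_j$. Given $\Lambda,h>0$ and an integer $H\ge p$, put

$$
\Omega=\{x\in\mathbb Z^p:|\bar x|\le H\},\qquad
\kappa(x)=1(x\in\Omega)\exp\Big(-\Lambda h\sum_{j<p}|x_j|\Big).
$$

Let $\mathcal B$ be the space of functions on $\mathbb Z^p$ bounded in absolute value by a multiple of $\kappa$, with norm $\sup_\Omega|\varphi|/\kappa$. Let $\mathcal B_T$ consist of those $\varphi\in\mathcal B$ that sum to zero over $x_j$, with the other coordinates fixed, for each $j\in T$.

**Lemma S2.** Let $F:\mathbb R\to\mathbb R$ be continuous, let $\mathcal T$ be a nonempty family of subsets of $[p]$, and let $\Lambda>0$. At least one of the following holds.

(a) There are $\xi_1,\dots,\xi_p\in\mathbb R$ and smooth functions $D\ge0$ and $N=FD$, with $D\not\equiv0$, such that

$$
\prod_{j\in T}(\partial-\xi_j)D=\prod_{j\in T}(\partial-\xi_j)N=0\qquad(T\in\mathcal T). \tag{S1}
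$$

(b) For some $h$ and $H$, there are $\alpha_T,\beta_T\in\mathcal B_T$ such that

$$
\sum_{T\in\mathcal T}\{\beta_T(x)-F(h\bar x)\alpha_T(x)\}\ge\kappa(x)\qquad(x\in\Omega). \tag{S2}
$$

*Proof.* Suppose that (b) fails. Then $\emptyset\notin\mathcal T$, since otherwise we could take $\beta_\emptyset=\kappa$. Fix $h$ and $H$. Let $\mathbf e_j$ be the unit vectors, $\mathbf e_J=\sum_{j\in J}\mathbf e_j$, and $v_j=\mathbf e_j-\mathbf e_p$ for $j<p$.

*Step 1: separation.* The functions on the left of (S2) form a linear subspace $\mathcal L$ of $\mathcal B$. Because (b) fails, $\mathcal L$ is disjoint from the open convex cone $\{\varphi:\inf_\Omega\varphi/\kappa>0\}$. The Hahn–Banach theorem gives a continuous linear functional $M$ that vanishes on $\mathcal L$ and is positive on this cone. It is nonnegative on nonnegative functions. Normalize it by $M(\kappa)=1$.

For $y\in\Omega$, define

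$$
\kappa_y(x)=1(\bar x=\bar y)\exp\Big(-\Lambda h\sum_{j<p}|x_j-y_j|\Big),\qquad W(y)=M(\kappa_y).
$$

We have $\kappa_y\in\mathcal B$, $\sum_{|k|\le H}\kappa_{k\mathbf e_p}=\kappa$ and $\kappa_{y\pm v_j}\le e^{\Lambda h}\kappa_y$. Hence

$$
W\ge0,\qquad \sum_{|k|\le H}W(k\mathbf e_p)=1,\qquad W(y\pm v_j)\le e^{\Lambda h}W(y). \tag{S3}
$$

Let $T\in\mathcal T$, and suppose that $y$ and $y+\mathbf e_T$ lie in $\Omega$. Since $\kappa_{y+\mathbf e_j}(x)=\kappa_y(x-\mathbf e_j)$, the function

$$
\varphi=\sum_{J\subset T}(-1)^{|T\setminus J|}\kappa_{y+\mathbf e_J}
$$

belongs to $\mathcal B_T$. Both $\varphi$ and $F(h\bar x)\varphi$ therefore belong to $\mathcal L$. Moreover, $F(h\bar x)$ is constant on the support of each $\kappa_y$. Applying $M$ gives

$$
\sum_{J\subset T}(-1)^{|T\setminus J|}W(y+\mathbf e_J)=0,\qquad
\sum_{J\subset T}(-1)^{|T\setminus J|}F(h\bar y+h|J|)\,W(y+\mathbf e_J)=0. \tag{S4}
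$$

*Step 2: an exponential solution.* Let $\mathcal C$ be the set of all functions on $\Omega$ satisfying (S3) and (S4). It is nonempty, convex and closed under pointwise limits. By (S3), its members satisfy $0\le W\le1/\kappa$. It is thus compact in the product topology.

Translation by $v_j$ preserves $\Omega$ and $\bar y$. Hence

$$
W\longmapsto\frac{W(\cdot+v_j)}{\sum_{|k|\le H}W(k\mathbf e_p+v_j)}
$$

maps $\mathcal C$ into itself. The denominator lies in $[e^{-\Lambda h},e^{\Lambda h}]$, so the map is continuous.

The Schauder–Tychonoff theorem states that a continuous map of a nonempty compact convex subset of a Hausdorff locally convex space into itself has a fixed point. For $j=1$, it gives $W\in\mathcal C$ with $W(\cdot+v_1)=e^{-h\xi_1}W$ and $|\xi_1|\le\Lambda$. The members of $\mathcal C$ that satisfy this equation, with this $\xi_1$, form a nonempty compact convex set. The other maps preserve it because translations commute. Repeating the argument for all $j<p$, and putting $\xi_p=0$, we obtain a member of $\mathcal C$ of the form

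$$
W(y)=u(\bar y)\exp\Big(-h\sum_j\xi_jy_j\Big),\qquad |\xi_j|\le\Lambda,
$$

where $u(k)=W(k\mathbf e_p)$ is nonnegative and not identically zero.

*Step 3: interpolation.* Let $\mathsf S$ be the shift, $\mathsf Su(k)=u(k+1)$. By (S4), the operator $\prod_{j\in T}(\mathsf S-e^{h\xi_j})$ annihilates both $u(k)$ and $F(hk)u(k)$, for $-H\le k\le H-|T|$. The solutions of this recurrence are the values at the points $hk$ of the solutions of $\prod_{j\in T}(\partial-\xi_j)y=0$. So, for each $T$, both sequences have interpolants that solve this differential equation.

The interpolants of one sequence for different $T$ all solve

$$
\prod_{j=1}^p(\partial-\xi_j)y=0, \tag{S5}
$$

and they agree at $2H+1\ge p$ points. By the zero bound, they coincide. We have thus found $D\not\equiv0$ and $N$ that satisfy (S1), with $D\ge0$ and $N=FD$ on the grid $\{hk:|k|\le H\}$.

*Step 4: refining the grid.* Apply Steps 1–3 with $h=2^{-i}$ and $H=4^i$, for all large $i$. Multiply each pair $(D,N)$ by a positive constant so that its derivatives at $0$ of orders $0,\dots,p-1$ form a unit vector in $\mathbb R^{2p}$. The bound $|\xi_j|\le\Lambda$ does not depend on $i$. Along a subsequence, both the unit vectors and the $\xi_j$ therefore converge.

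Solutions of (S5) depend continuously on the coefficients and initial values. The pairs thus converge locally uniformly, with all derivatives, to a nonzero pair $(D,N)$ satisfying (S1). Every dyadic rational eventually belongs to the grid. By continuity, $D\ge0$ and $N=FD$ on $\mathbb R$. Since the pair is nonzero, $D\not\equiv0$. This is (a). ∎

**Lemma S3.** Consider a nonempty pattern that does not contain $[p]$. Let $\mathcal T_0$ be its family of unrecorded sets, and $\mathcal T_1=\{R\setminus\{i\}:R\in\mathcal T_0,\ i\in R\}$. If alternative (a) holds for $\mathcal T_d$, then the pattern is adequate with margin $d$.

*Proof.* For $\lambda\in\mathbb R$, put $r(\lambda)=\min_{T\in\mathcal T_d}|\{j\in T:\xi_j=\lambda\}|$. The common solutions of the equations (S1) are spanned by the functions $z^ie^{\lambda z}$ with $0\le i<r(\lambda)$. Let $\lambda_1,\dots,\lambda_q$ be the values with $r(\lambda)>0$. There is at least one because $D\not\equiv0$. Then $(N,D)$ is a representation with $r_c=r(\lambda_c)$.

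Put $G_c=\{j:\xi_j=\lambda_c\}$. Every unrecorded $R$ is nonempty and contains a member of $\mathcal T_d$, so $|R\cap G_c|\ge r_c$. If $d=1$, choose $i\in R\cap G_c$ and apply the definition of $r_c$ to $R\setminus\{i\}$. This gives $|R\cap G_c|\ge r_c+1$. Adding the remaining confounders to $G_1$ gives a partition that satisfies (3). ∎

## S3 Proof of Theorem 1(ii)

We take $X$ constant and $\Lambda=3K$. On $\Omega$, we have $\sum_j|x_j|\le H+2\sum_{j<p}|x_j|$, and hence

$$
\sum_x\kappa(x)\exp\Big(Kh\sum_j|x_j|\Big)<\infty. \tag{S6}
$$

We specify $P$ and $Q$ by unnormalized masses $P_{ay}(u)$ and $Q_{ay}(u)$ at $(A,Y,U)=(a,y,u)$. Their totals will be finite and equal. Potential outcomes satisfying ignorability are obtained by drawing $Y(a)$ with mean $\mu_a$, independently of $A$ given $U$.

Call a summable function of $u$ *invisible* to a pattern if, for each member $S$ of the pattern, its sum over $u_{S^c}$ vanishes identically.

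### Case 1: $\mathcal S_Y$ is not adequate with margin 0

By Lemmas S2 and S3, alternative (b) holds for the family $\mathcal T_0$ of $\mathcal S_Y$. Let $U=x\in\Omega$ and $t=h\bar x$. Put $\alpha=\sum_T\alpha_T$ and $\beta=\sum_T\beta_T$. Every outcome source omits a member of each $T$, so $\alpha$ and $\beta$ are invisible to $\mathcal S_Y$. Define

$$
\nu_1=\beta,\qquad \nu_0=\alpha-\beta,\qquad
\sigma=\beta-F(t)\alpha=\{1-F(t)\}\nu_1-F(t)\nu_0. \tag{S7}
$$

Then $\sigma\ge\kappa$, and all three functions belong to $\mathcal B$.

For $0<\delta\le1/4$, let $P$ have covariate mass $\sigma/[\delta F(t)\{1-F(t)\}]$, propensity score $F(t)$, and outcome means $\mu_0=1/2$ and $\mu_1=1/2+\delta$. Define

$$
Q_{a1}=P_{a1}-\nu_a,\qquad Q_{a0}=P_{a0}+\nu_a.
$$

Since $P_{ay}\ge\kappa/(4\delta)$, these masses are positive for small $\delta$. The two laws have the same marginal for $(A,U)$ and the same marginal in every outcome source. They are therefore equivalent. Moreover,

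$$
\{1-F(t)\}Q_{11}-F(t)Q_{01}=\sigma-\sigma=0,
$$

which means that $\mu_1=\mu_0$ under $Q$. The index takes finitely many values, so overlap holds. Condition (1) follows from (S6), with $f_j=hx_j$.

### Case 2: $\mathcal S$ is not adequate with margin 1

Now alternative (b) holds for the family $\mathcal T_1$ of $\mathcal S$. For each $T\in\mathcal T_1$, choose $i(T)$ such that $T\cup\{i(T)\}$ is unrecorded. We give each confounder a second coordinate, so that $U_j=(x_j,z_j)$.

*Step 1: invisible perturbations.* Let $z\in\mathbb Z^p$ range over the two layers $\bar z\in\{0,1\}$. All masses below are zero off these layers. For $\eta>0$, define

$$
\ell(z)=2\bar z-1,\qquad \kappa'(z)=\exp\Big(-\eta\sum_j|z_j|\Big),\qquad
\omega_i(z)=\begin{cases}-\kappa'(z),&\bar z=0,\\ \kappa'(z-\mathbf e_i),&\bar z=1.\end{cases}
$$

A line in direction $i$ meets the layers at exactly two points, $z$ and $z+\mathbf e_i$. Thus $\omega_i$ sums to zero over $z_i$. Also,

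$$
|\ell\omega_i-\kappa'|\le(e^\eta-1)\kappa'. \tag{S8}
$$

Put

$$
\alpha(x,z)=\sum_T\alpha_T(x)\,\omega_{i(T)}(z),\qquad
\beta(x,z)=\sum_T\beta_T(x)\,\omega_{i(T)}(z).
$$

Every source omits some $j\in T\cup\{i(T)\}$. Summing over $x_j$ if $j\in T$, or over $z_j$ if $j=i(T)$, removes the term indexed by $T$. Hence $\alpha$ and $\beta$ are invisible to $\mathcal S$.

Let $t=h\bar x$, and define $\nu_0,\nu_1,\sigma$ by (S7). By (S2) and (S8), we can fix $\eta$ so small that, for some constant $C$,

$$
\ell\sigma\ge\kappa\kappa'/2,\qquad |\alpha|+|\beta|+|\sigma|\le C\kappa\kappa'. \tag{S9}
$$

*Step 2: the law $P$.* For $0<\varepsilon<\min\{1,\eta/(2K)\}$, put

$$
s=t+\varepsilon\ell,\qquad m=\frac{\sigma}{F(s)-F(t)}.
$$

The numerator and denominator both have the sign of $\ell$, so $m>0$. The denominator takes finitely many values, all of which tend to zero with $\varepsilon$. Meanwhile $F(s)$ stays bounded away from $0$ and $1$. By (S9), we can fix $\varepsilon$ so small that

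$$
m\min\{F(s),1-F(s)\}\ge4\max(|\nu_0|,|\nu_1|).
$$

For this $\varepsilon$, $m$ is bounded by a multiple of $\kappa\kappa'$.

Write $c_1=F(s)\{1-F(t)\}$ and $c_0=F(t)\{1-F(s)\}$, so that $c_1-c_0=F(s)-F(t)$. Define

$$
\mu_1=\frac12-\frac{\delta c_0}{c_1-c_0},\qquad
\mu_0=\frac12-\frac{\delta c_1}{c_1-c_0},
$$

with $\delta>0$ so small that both lie in $[1/4,3/4]$. Let $P$ have covariate mass $m$, propensity score $F(s)$ and these outcome means. Its conditional effect is $\mu_1-\mu_0=\delta$. Direct calculation gives

$$
c_1\mu_1-c_0\mu_0=c_1(1-\mu_1)-c_0(1-\mu_0)=(c_1-c_0)/2.
$$

Therefore,

$$
\{1-F(t)\}P_{1y}-F(t)P_{0y}=\sigma/2\qquad(y=0,1). \tag{S10}
$$

*Step 3: the law $Q$.* Put $Q_{ay}=P_{ay}-\nu_a/2$. Since $P_{ay}\ge|\nu_a|$, we have $P_{ay}/2\le Q_{ay}\le3P_{ay}/2$. Invisibility shows that $P$ and $Q$ are equivalent, even if every source records $Y$. By (S7) and (S10),

$$
\{1-F(t)\}Q_{1y}=F(t)Q_{0y}\qquad(y=0,1).
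$$

Thus $Q(A=1\mid U,Y)=F(t)$. Under $Q$, the propensity score is $F(t)$, and $A$ and $Y$ are independent given $U$. The conditional effect is zero.

Both indices take finitely many values, so overlap holds. Their terms are $f_j=hx_j+\varepsilon(2z_j-1/p)$ and $g_j=hx_j$. Condition (1) follows from (S6) and $2K\varepsilon<\eta$. If $U_j$ must be a scalar, encode the countably many pairs $(x_j,z_j)$ as distinct real numbers, which preserves additivity. ∎

## S4 Proofs of Corollaries 1–3

*Corollary 1.* A representation with $q=1$ would make $F$ a rational function. A bounded rational function has equal limits at $\pm\infty$, so it cannot be strictly increasing. Hence $q\ge2$ for every link in Theorem 1.

With $T=G_1$, condition (3) then implies that every unrecorded set has at least $1+d$ members in each of $T$ and $T^c$. This is condition (3) for the representation of the logit link of type $(1,1)$. It says that every set with at most $d$ members outside $T$, or at most $d$ members outside $T^c$, is recorded. These are the stated conditions. A pattern containing $[p]$ satisfies them for any $T$. ∎

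*Corollary 2.* A nonzero real exponential polynomial is asymptotic to a nonzero multiple of some $z^ie^{\lambda z}$ at each end of the real line. If $F$ has a representation, then neither $F=N/D$ nor $1-F=(D-N)/D$ can decay faster than every exponential. This excludes the probit link and $F(z)=1-\exp(-e^z)$.

For the Cauchy link, $N/D$ would be meromorphic on $\mathbb C$, with derivative proportional to $1/(1+z^2)$. This is impossible, because the derivative of a meromorphic function has no simple pole.

None of the three links has a representation. Without validation data, Case 1 of Section S3 therefore applies. With validation data, the whole observed law is identified. ∎

*Corollary 3.* Choosing one omitted confounder from each source gives an unrecorded set of size at most $L$. By (3), $L\ge\sum_c(r_c+1)$. By Corollary 1, the larger of $T$ and $T^c$ is recorded together with one further confounder. This proves (i).

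In (ii), a set is unrecorded exactly when it contains all $L(F)$ omitted confounders. Take a representation attaining $L(F)$, and assign $r_c+1$ of these confounders to $G_c$. Then (3) holds with $d=1$.

For (iii), $q\ge2$ gives $L(F)\ge4$, with equality exactly when $F$ has type $(1,1)$. After division by an exponential, such a representation reads

$$
F(z)=\frac{N_1+N_2e^{\lambda z}}{D_1+D_2e^{\lambda z}},\qquad \lambda>0,
$$

with constants $D_1,D_2\ge0$. Because $F$ is bounded and nonconstant, both are positive. This is the stated form, and every link of that form has type $(1,1)$. ∎

## S5 Proof of Theorem 2

Let $s=\theta^{*\mathrm T}Z$ and $t=\theta^{\mathrm T}Z$. For $\theta\ne\theta^*$,

$$
(\theta^*-\theta)^{\mathrm T}E(Z\psi_\theta)
=E\Big[(s-t)\{F(s)-F(t)\}D(t)e^{-\sum_c\lambda_ct_c}\Big]>0.
$$

Hence $\theta^*$ is the only root of $E(Z\psi_\theta)$. Each $\phi_k$ is smooth in the parameters. On compact sets, it and its first two derivatives are bounded by a multiple of $1+|Y|$. The uniform law of large numbers gives $\hat\theta\to\theta^*$ in probability, and then (5) gives $\hat\tau\to\tau_w$.

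The Jacobian $\Gamma$ of $\sum_kE(\phi_k)$ at $(\theta^*,\tau_w)$ is block triangular. Its diagonal blocks are

$$
-E\big\{ZZ^{\mathrm T}F'(s)D(s)e^{-\sum_c\lambda_cs_c}\big\}\quad\text{and}\quad-E(w),
$$

so it is nonsingular. With probability tending to one, $\hat\theta$ is interior and the sample Jacobian of the first block is nonsingular at $\hat\theta$. The first-order condition for the squared norm then gives $\hat\Phi(\hat\theta,\hat\tau)=0$. A Taylor expansion yields

$$
\hat\tau-\tau_w=-b^{\mathrm T}\hat\Phi(\theta^*,\tau_w)+o_P(n^{-1/2}).
$$

The means of the $\phi_k(\theta^*,\tau_w)$ sum to zero. The central limit theorem for the independent sources gives the stated limit. The uniform law of large numbers, with envelope a multiple of $(1+|Y|)^2$, gives consistency of the variance estimator. ∎

## S6 Proofs of Proposition 1 and Theorem 3

*Proposition 1.* We use a standard parity perturbation. The function $g=1/(1-F)$ is positive and strictly increasing on $\mathbb R$, so it is not a polynomial. Its $p$th forward difference is therefore nonzero at some point $z_0$, for some step $h>0$. Otherwise every mollification of $g$, and hence $g$ itself, would be a polynomial of degree less than $p$.

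Let $U$ be uniform on $\{0,1\}^p$, and put $s=z_0+h\sum_jU_j$ and $\chi=(-1)^{\sum_jU_j}$. Then $E(\chi)=0$ and $E\{\chi g(s)\}\ne0$. For small $\varepsilon>0$, consider the two laws with propensity score $F(s)$, a binary outcome, and

$$
\mu_1=1/2,\qquad \mu_0=1/2\pm\varepsilon\chi g(s).
$$

Their masses differ only at $A=0$, by opposite multiples of $\chi$ for $Y=0$ and $Y=1$. They thus agree in every source that omits $Y$ or any confounder. Their average effects are $\mp\varepsilon E\{\chi g(s)\}$. Since $Fg=g-1$, their effects on the treated are the same numbers divided by $P(A=1)$. ∎

*Theorem 3.* Suppose that the pattern is adequate, and consider equivalent laws with indices $\gamma A+s$ and $\gamma'A+t$. These indices agree almost surely. This is immediate if $[p]\in\mathcal S$. Otherwise it follows from Lemma S1, with response $Y$, common covariates $(A,X)$, and the treatment term absorbed into the first additive term. Thus $(\gamma-\gamma')A$ is a function of $(X,U)$, and overlap gives $\gamma=\gamma'$.

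Suppose that the pattern is not adequate. Step 1 of Case 2 in Section S3 uses only the continuity of $F$. It gives invisible $\alpha,\beta$, and $\sigma=\beta-F(t)\alpha$, satisfying (S9). Put

$$
s=t+\varepsilon\ell,\qquad \gamma=\varepsilon/2,\qquad m_a=\frac{\sigma}{F(s+\gamma a)-F(t)}\quad(a=0,1).
$$

The denominator has the sign of $\ell$. Fix $\varepsilon<\eta/(2K)$ so small that $m_a\ge2|\alpha|$.

Let $Y$ take two values that enclose the finitely many values of $F(s+\gamma a)$ and $F(t)$. If $0<F<1$, use $0$ and $1$. At $(A,U)=(a,u)$, let $P$ have mass $m_a$ and outcome mean $F(s+\gamma a)$. Let $Q$ have mass $m_a-\alpha$ and outcome mean $F(t)$. The masses differ by $\alpha$, and the masses multiplied by the means differ by

$$
m_aF(s+\gamma a)-(m_a-\alpha)F(t)=\beta.
$$

Because $Y$ takes two values, the joint masses differ by linear combinations of $\alpha$ and $\beta$. The laws are therefore equivalent, with coefficients $\gamma>0$ and $0$. The ratio $m_1/m_0$ takes finitely many positive values, and $m_a/2\le m_a-\alpha\le3m_a/2$. Hence overlap holds under both laws. Condition (1) holds as in Section S3. ∎

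For the examples following Theorem 3, note that a nonconstant $F$ has $\sum_cr_c\ge2$. Every unrecorded set must then have at least three members, which is also sufficient for type $(2)$. The function $e^z$ has type $(1,1)$ and is not rational, so the proof of Corollary 1 applies to it.

## S7 Proof of Theorem 4

For (i), apply Theorem 1 to the confounders $V_I=U_I$, $I\in\mathcal I$. They generate the same $\sigma$-field as $U$, and Theorem 1 allows any dependence among them.

For (ii), Theorem 1 gives two laws with countably valued confounders $V_I$ that are equivalent for the modified patterns. Encode the values of each $V_I$ as distinct points of $\mathbb R/\mathbb Z$. We use additive secret sharing. Independently for each $I$, and using randomness independent of $(A,Y,V)$, draw $(V_{I,j})_{j\in I}$ uniformly subject to $\sum_{j\in I}V_{I,j}=V_I$. Let $U_j=(V_{I,j})_{I\ni j}$, encoded as a real number by a Borel injection if necessary.

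Then $V_I$ is a function of $U_I$, and the law of $(A,Y)$ given $U$ is its original law given $V$. The propensity scores, moment conditions and conditional effects are unchanged.

Consider source $k$. If $I\not\subset S_k$, the shares of $V_I$ that it records are independent uniform variables, independent of everything else it records. If $I\subset S_k$, the shares are generated from $V_I$ by the same rule under both laws. The distribution of source $k$ is therefore a fixed randomization of its distribution in the modified pattern. The two laws remain equivalent. ∎
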